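\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\nA}[1]{\|#1\|_A}
\newcommand{\nn}[1]{\|#1\|_\diamond}

\title{Sharp Restart Limits for Gauss-Seidel Refinement\\with a Jacobi Initial Guess}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-precision stationary iterations reach full accuracy by restarting from a high-precision residual. Lindquist, Appelhans, Jackson, and Derlaga begin each inner solve with the diagonally scaled residual, which inserts a Jacobi step among the Gauss-Seidel sweeps. We determine how often this can be done, in the worst case over symmetric positive definite matrices with $m$ colors. With a fixed restart length, $\Theta(m^3)$ sweeps per restart are necessary and sufficient to guarantee convergence. Random restart lengths reduce this to $\Theta(m^{5/2})$, and no strategy achieves a smaller order. Indeed, for large $m$ there is a single linear system on which every sequence of restart lengths below $cm^{5/2}$, adaptive or not, diverges exponentially. For symmetric sweeps, the threshold is $(0.1128\ldots+o(1))m^2$. The sufficient conditions are for exact arithmetic and do not depend on the order or condition number of the matrix. The divergence occurs in exact arithmetic and persists under sufficiently small storage errors.
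\end{abstract}

\noindent\textbf{Key words.} Mixed precision, iterative refinement, Gauss-Seidel iterations, restart strategies, lower bounds

\smallskip
\noindent\textbf{MSC codes.} 65F10, 65Y20, 47A20

\section{Introduction}

A stationary iteration whose matrix is stored in low precision stagnates unless it is restarted from an accurate residual. Lindquist et al.~\cite{lindquist} show that, in exact arithmetic, restarts leave the iterates unchanged if each inner solve begins from zero. Their implementation instead begins from the diagonally scaled residual, which provides a Jacobi step for almost no work. They observe that this can slow Gauss-Seidel, suggest more frequent restarts for 16-bit formats, and ask for better restart strategies. We determine how frequently any strategy for this implementation can safely restart.

Let $A$ be symmetric positive definite (SPD) and partitioned into $m\times m$ blocks. Write $A=D+L+L^T$, with $D$ block diagonal and $L$ strictly block lower triangular. We call the $m$ index sets \emph{colors}, as in multicolor scalar or block Gauss-Seidel. Cycle $i$ of the method for $Ax=b$ is as follows.
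\begin{enumerate}
\item Compute $r_i=b-Ax_i$ and set $y=D^{-1}r_i$.
\item Improve $y$ with $k_i\ge1$ Gauss-Seidel sweeps on $Ay=r_i$.
\item Set $x_{i+1}=x_i+y$.
\end{enumerate}
We call $k_i$ the \emph{restart length}. In exact arithmetic, the error $e_i=x_i-x$ satisfies
\begin{equation}\label{eq:cycle}
e_{i+1}=G^{k_i}Je_i,\qquad G=I-(D+L)^{-1}A,\qquad J=I-D^{-1}A.
\end{equation}

Gauss-Seidel converges for every SPD matrix, but \eqref{eq:cycle} need not. Section~\ref{sec:lower} gives a $13\times13$ matrix on which it diverges with four sweeps per restart, the length used in the \texttt{cage14} convergence test of~\cite{lindquist}. So, we ask for the smallest $K$ such that some strategy with all $k_i\le K$ converges on every SPD system with at most $m$ colors. Table~\ref{tab:results} gives the answers.

\begin{table}[ht]
\centering
\caption{Sweeps per restart needed to guarantee convergence in exact arithmetic on all SPD systems with at most $m$ colors, as $m\to\infty$.}\label{tab:results}
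\smallskip
\begin{tabular}{llll}
Sweep & Restart lengths & Threshold & Theorems\\
\midrule
Forward & Fixed & $\Theta(m^3)$ & \ref{thm:upper}, \ref{thm:fixed}\\
Forward & Any strategy* & $\Theta(m^{5/2})$ & \ref{thm:upper}, \ref{thm:any}\\
Symmetric & Fixed, or any strategy & $(0.1128\ldots+o(1))m^2$ & \ref{thm:sym}
\end{tabular}

\smallskip
* Attained by independent random lengths, with mean-square and almost sure convergence.
\end{table}

\subsection{Related Work}

The closest work to~\cite{lindquist} is that of Yamazaki and Szyld~\cite{yamazaki}. They also find that mixed-precision refinement retains the rate of the stationary iteration when it restarts before stagnation. However, their inner solves begin from zero.

Iteration \eqref{eq:cycle} alternates between two splittings. Benzi and Szyld~\cite{benzi} show that alternating iterations can diverge, and they prove convergence for SPD matrices when both splittings are P-regular. For the Jacobi splitting, this requires $\lambda_{\max}(D^{-1}A)<2$, whereas here that eigenvalue can approach $m$. The results of Frommer and Szyld~\cite{frommer} on two-stage methods allow any number of inner iterations, but concern suitable splittings of H-matrices. We are not aware of an earlier restart length for \eqref{eq:cycle} that is safe for all SPD matrices with $m$ colors.

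A Gauss-Seidel sweep is a product of orthogonal projections in the energy inner product~\cite{xu}. Such products satisfy $\|G^k(I-G)\|=O(1/k)$ because of the shape of their numerical range~\cite{delyon,badea}. Evron et al.~\cite{evron} and Swartworth et al.~\cite{swartworth} bound the residuals of cyclic projections. For $D=I$, the latter bound reads $\|AG^ke\|_2^2=O(m^3/k)\nA{e}^2$. Our upper bounds need an estimate of the same order in which $\nA{e}^2$ is replaced by the energy that the sweeps actually remove.

Finally, our examples use several classical ideas. These are slowly rotating lines (see, e.g.,~\cite{evron}), the Naimark dilation behind Mirman's theorem on triangular numerical ranges~\cite{mirman}, recurrences of equally spaced frequencies coupled to one state~\cite{bixon}, the flat spectrum of a quadratic phase~\cite{littlewood}, and invariant cones. We prove the forms that we need.

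\section{Theoretical Analysis}\label{sec:upper}

We first show that sufficiently long cycles are always safe. Replacing $A$ by $D^{-1/2}AD^{-1/2}$ changes \eqref{eq:cycle} by a similarity that preserves the energy norm $\nA{e}^2=e^*Ae$. So, we assume $D=I$ from now on. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Each block of $A$ has norm at most 1, and $L$ has $m-1$ block diagonals, so $\|L\|\le m-1$. Thus, $\mu=m$ is always allowed in the following theorem.

\begin{theorem}\label{thm:upper}
Let $A=I+L+L^T$ be SPD, let $\mu\ge1+\|L\|$, and let $a$ be an integer. Assume that either
\begin{enumerate}
\item[(i)] $a\ge88\mu^3$ and every $k_i\ge2a$, or
\item[(ii)] $a\ge17\mu^{5/2}$ and the $k_i$ are independent and uniform on $\{2a,\dots,3a-1\}$.
\end{enumerate}
Then $\nA{G}<1$ and, for $n\ge1$, the errors in \eqref{eq:cycle} satisfy
\[
\mathbb{E}\,\nA{e_n}^2\le\left(\frac{3+\nA{G^{2a}}^2}{4}\right)^{n-1}\nA{Je_0}^2.
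\]
In case (i), the expectation can be omitted.
\end{theorem}

\begin{proof}
Let $M=I+L$ and $B=I-G=M^{-1}A$. Denote the energy removed by $t$ sweeps by
\[
\Delta_t(e)=\nA{e}^2-\nA{G^te}^2.
\]
Since $M+M^T-A=I$, we have $\Delta_1(e)=|Be|^2$. Hence $\nA{G}<1$, and $\Delta_t(e)$ is nondecreasing in $t$. Furthermore, $|Ae|\le\mu|Be|$, so
\begin{equation}\label{eq:sum}
\sum_{t<2a}|AG^te|^2\le\mu^2\Delta_{2a}(e).
\end{equation}

\emph{A single residual.} We claim that
\begin{equation}\label{eq:smooth}
|AG^ae|^2\le\gamma\,\Delta_{2a}(e),\qquad\text{where }\gamma=22\mu^3/a.
\end{equation}
Let $G_\xi=G-\xi B$ for complex $\xi$ with $|\xi|=1/(4\mu)$. Because $AGe=-L^TBe$ and $\|A\|\le2\mu-1$, every complex vector $e$ satisfies
\[
\nA{e}^2-\nA{G_\xi e}^2\ge\bigl(1-2|\xi|(\mu-1)-|\xi|^2(2\mu-1)\bigr)|Be|^2\ge\tfrac12|Be|^2.
\]
Telescoping gives $\sum_{s<2a}|BG_\xi^se|^2\le2(\nA{e}^2-\nA{G_\xi^{2a}e}^2)$. Now average over the circle of $\xi$. By Parseval's identity, the average of $\nA{G_\xi^{2a}e}^2$ is at least $\nA{G^{2a}e}^2$, and the average of $|BG_\xi^se|^2$ is
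\[
\sigma_s=\sum_{j=0}^s\binom sj^2(4\mu)^{-2j}\,|B^{j+1}G^{s-j}e|^2.
\]
Therefore, $\sum_{s<2a}\sigma_s\le2\Delta_{2a}(e)$. For an integer $s$ with $a\le s\le a+a/(8\mu)$, expanding $I=(G+B)^{s-a}$ gives
\[
BG^ae=\sum_j\binom{s-a}{j}B^{j+1}G^{s-j}e,
\qquad
\binom{s-a}{j}\le\Bigl(\frac{s-a}{s}\Bigr)^j\binom sj\le(8\mu)^{-j}\binom sj.
\]
By the Cauchy--Schwarz inequality, $|BG^ae|^2\le\frac43\sigma_s$. There are at least $a/(8\mu)$ such $s$, all less than $2a$. Thus, $|BG^ae|^2\le\frac{64\mu}{3a}\Delta_{2a}(e)$, which implies \eqref{eq:smooth}.

\emph{A single restart.} Let $t\ge a$, $r=AG^te$, $f=G^{a+t}e$, and $\Delta=\Delta_{a+t}(e)$. Then $G^aJG^te=f-G^ar$. The adjoint of $G$ in the energy inner product is the backward sweep $G_*=I-M^{-T}A$, to which \eqref{eq:smooth} also applies. So, for every $g$,
\begin{equation}\label{eq:dual}
|\langle g,G^ar\rangle_A|^2=|(AG_*^ag)^*r|^2\le\gamma|r|^2\bigl(\nA{g}^2-\nA{G_*^{2a}g}^2\bigr).
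\end{equation}
In particular, $\nA{G^ar}^2\le\gamma|r|^2$. Next, let $e'=G^{t-a}e$, so that $f=G^{2a}e'$. Then
\[
2\nA{f}^2=2\langle e',G_*^{2a}f\rangle_A\le\nA{e'}^2+\nA{G_*^{2a}f}^2,
\]
and hence $\nA{f}^2-\nA{G_*^{2a}f}^2\le\Delta_{2a}(e')\le\Delta$. Taking $g=f$ in \eqref{eq:dual} now gives
\begin{equation}\label{eq:one}
\nA{G^aJG^te}^2\le\nA{e}^2-\Delta+2|r|\sqrt{\gamma\Delta}+\gamma|r|^2
\le\nA{e}^2-\tfrac12\Delta+3\gamma|r|^2.
\end{equation}

\emph{The two schedules.} In case (i), $\gamma\le\frac14$, and \eqref{eq:smooth} applied to $e'$ gives $|r|^2\le\gamma\Delta$. So, the last term of \eqref{eq:one} is at most $\frac14\Delta$. In case (ii), let $t$ be uniform on $\{a,\dots,2a-1\}$. By \eqref{eq:sum}, the last term has expectation at most $66\mu^5a^{-2}\Delta_{2a}(e)\le\frac14\Delta_{2a}(e)$. Since $\Delta\ge\Delta_{2a}(e)$, both cases give
\[
\mathbb{E}\,\nA{G^aJG^te}^2\le\tfrac34\nA{e}^2+\tfrac14\nA{G^{2a}e}^2.
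\]
Finally, apply this to $\hat e_i=G^aJe_i$. These vectors satisfy $\hat e_{i+1}=G^aJG^{k_i-a}\hat e_i$, and in case (ii), $\hat e_i$ is independent of $k_i$. The result follows from $\nA{e_n}\le\nA{\hat e_{n-1}}$ and $\nA{\hat e_0}\le\nA{Je_0}$.
\end{proof}

The bound is summable in $n$, so the convergence in case (ii) is also almost sure. The random lengths can be drawn in advance and need no global reductions. They help because the bound \eqref{eq:smooth} for one prescribed residual is larger, by a factor of order $\mu$, than the bound \eqref{eq:sum} for an average residual. The next section shows that this difference is real.

\section{Worst-Case Matrices}\label{sec:lower}

We build matrices from subspaces. Let $\Pi_1,\dots,\Pi_m$ be orthogonal projections on a finite-dimensional complex space, and assume that their ranges intersect only in zero. Let the columns of $V_i$ be an orthonormal basis of $\ker\Pi_i$. Then $V=[V_1,\dots,V_m]$ has full row rank, and
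\[
A_\delta=(V^*V+\delta I)/(1+\delta)
\]
has identity diagonal blocks and is positive definite for $\delta>0$. Splitting each unknown into real and imaginary parts of the same color gives a real SPD matrix with the same iteration. So, all our examples apply to scalar multicolor Gauss-Seidel.

Consider the semidefinite matrix $A_0$, and let $x$ now denote an error vector. Relaxing color $i$ maps $Vx$ to $\Pi_iVx$, and a Jacobi step maps $Vx$ to $(I-VV^*)Vx$. Let $\mathcal T_k$ be the error matrix of a cycle of length $k\ge1$ for $A_0$. Let $P$ be the error matrix of the last relaxation in a sweep, and write the corresponding projection as $WW^*$ with $W^*W=I$. If $\Phi$ is the product of the projections in one sweep, define
\[
R=W^*V,\qquad T_k=W^*\Phi^k(I-VV^*)W.
\]
We call $T_k$ the \emph{reduced cycle}. The map $R$ is onto, and
\begin{equation}\label{eq:ident}
P\mathcal T_k=\mathcal T_k,\qquad VP=WR,\qquad RP=R,\qquad R\,\mathcal T_kP=T_kR.
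\end{equation}
Additionally, $\mathcal T_k-I$ vanishes on $\ker V$.

\begin{lemma}\label{lem:transfer}
Every nonzero eigenvalue of $T_k$ is an eigenvalue of $\mathcal T_k$. Furthermore, suppose that a norm $\nn{\cdot}$, a linear functional $y$, and a number $g>1$ satisfy
\begin{equation}\label{eq:cone}
\nn{e}\le|y(e)|\quad\Longrightarrow\quad|y(T_ke)|\ge g\max\{|y(e)|,\nn{T_ke}\}
\qquad(1\le k\le K),
\end{equation}
and that $\nn{e}\le|y(e)|$ for some $e\ne0$. Then there are $x_0$, $\delta_0>0$, $c_0>0$, and $g'>1$ such that
\[
|\widetilde T_n\cdots\widetilde T_1x_0|\ge c_0(g')^n
\]
whenever each $\widetilde T_j$ is a real-linear map within distance $\delta_0$ of one of $\mathcal T_1,\dots,\mathcal T_K$.
\end{lemma}

\begin{proof}
By \eqref{eq:ident}, each eigenvalue of $T_k$ is an eigenvalue of $\mathcal T_kP$, which has the same nonzero eigenvalues as $P\mathcal T_k=\mathcal T_k$.

For the second claim, write $Y(x)=|y(Rx)|$ and consider the cone
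\[
\mathcal C=\{x:\ \nn{Rx}\le Y(x),\ \ |x|\le\Lambda Y(x),\ \ |x-Px|\le\tau Y(x)\}.
\]
For large $\Lambda$, it contains $x_0=Px$, where $Rx$ is the given nonzero vector $e$. Now let $x\in\mathcal C$ and $x'=\widetilde Tx$, with $\|\widetilde T-\mathcal T_k\|\le\delta_0$. Then $x'=\mathcal T_kPx+O(\tau+\delta_0\Lambda)Y(x)$ and $\mathcal T_kPx=Px+O(|Rx|)$. Here the implied constants do not depend on $x$, $\Lambda$, $\tau$, or $\delta_0$. By \eqref{eq:ident},
\begin{align*}
Rx'&=T_kRx+O(\tau+\delta_0\Lambda)Y(x),\\
|x'|&\le\bigl(\Lambda+O(1+\tau+\delta_0\Lambda)\bigr)Y(x),\\
|x'-Px'|&=O(\delta_0\Lambda)Y(x).
\end{align*}
Fix $g'\in(1,g)$. Choose $\Lambda$ large, then $\tau$ small, and then $\delta_0$ small. The first line and \eqref{eq:cone} give $Y(x')\ge g'Y(x)$ and $\nn{Rx'}\le Y(x')$. The other two lines then give $x'\in\mathcal C$. The claim follows by induction.
\end{proof}

The error matrix of a cycle depends continuously on $\delta$ and on the stored copy of the matrix that the sweeps use. So, both conclusions of Lemma~\ref{lem:transfer} give divergence for the SPD matrix $A_\delta$ when $\delta$ is small, and also when the sweeps use a sufficiently accurate copy of it. Any initial error can be obtained by choosing the right-hand side.

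For a small example, let $V$ have the columns $(\cos(\pi i/m),\sin(\pi i/m))^T$ for $i=1,\dots,m$, so that $(A_0)_{ij}=\cos(\pi(i-j)/m)$. Then $VV^*=\frac m2I$, and $\Phi$ projects successively onto $m$ equally spaced lines. Hence,
\[
|T_k|=(m/2-1)\cos^{mk}(\pi/m).
\]
For $m=13$ and $k=4$, this is about $1.19$, so the method diverges. However, this family only diverges for $k=O(m\log m)$. The sharp bounds need the following, more flexible construction.

\begin{lemma}\label{lem:realize}
Let $p\ge4$ be even, $0<\theta\le1/p$, and $\omega=1-4\theta/p$. Let $U$ be a unitary matrix on $\C^d$ whose eigenvalues have arguments in $[-\theta,\theta]$. Let $v,w\in\C^d$ satisfy $|v|,|w|\le2/p$, and set
\[
Z=\omega U-vv^*-ww^*.
\]
Then $\|Z\|$ is bounded by a number less than 1 that depends only on $p$ and $\theta$. Furthermore, there are $p+1$ projections, with ranges intersecting only in zero, whose reduced cycles for forward sweeps are
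\begin{equation}\label{eq:reduced}
T_k=Z^{pk}(I-qvv^*-Q'),\qquad \frac{p^3}{13}\le q\le\frac{p^3}{8},\qquad\|Q'\|\le2p^2\theta+2p|w|^2.
\end{equation}
\end{lemma}

\begin{proof}
Write
\begin{equation}\label{eq:average}
Z=\tfrac12(2\omega U-I)+\tfrac12(I-2vv^*-2ww^*).
\end{equation}
The second matrix in parentheses is a contraction. The first has squared norm at most $1-4\omega(\cos\theta-\omega)<1$. This proves the bound on $\|Z\|$.

Let $\zeta=e^{2\pi\mathrm i/p}$ and $1-\zeta=s_1-\mathrm is_2$. Then $16/p^2\le s_1\le20/p^2$ and $s_2/s_1=\cot(\pi/p)\ge p/4$. Each eigenvalue $z$ of $\omega U$ can be written as
\[
z=1-(1-\zeta)f_+-(1-\bar\zeta)f_-,\qquad
f_\pm=\frac{1-\operatorname{Re}z}{2s_1}\pm\frac{\operatorname{Im}z}{2s_2}.
\]
Since $|\operatorname{Im}z|\le\theta$ and $4\theta/p\le1-\operatorname{Re}z\le4.5\,\theta/p$, we have $f_\pm\ge0$ and $f_++f_-\le p\theta/3$. Let $F_\pm$ be the corresponding functions of $\omega U$, and set
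\[
E_1=F_++\frac{vv^*}{2s_1},\quad E_2=F_-+\frac{vv^*}{2s_1},\quad E_3=\frac{ww^*}{2},\quad E_0=I-E_1-E_2-E_3.
\]
All four are positive semidefinite, because $\|E_1+E_2+E_3\|\le\frac13+\frac14+\frac18$. Moreover, $Z=E_0+\zeta E_1+\bar\zeta E_2-E_3$.

Let $W:\C^d\to\C^{4d}$ be the isometry with blocks $E_0^{1/2},\dots,E_3^{1/2}$. Define
\[
\Omega=\operatorname{diag}(I,\bar\zeta I,\zeta I,-I),\qquad\Pi_i=\Omega^iWW^*\Omega^{-i}\quad(0\le i\le p).
\]
Then $W^*\Omega^{-1}W=Z$ and $\Omega^p=I$, so $\Phi=\Pi_p\cdots\Pi_0=WZ^pW^*$. Since $\|\Phi\|<1$, the ranges intersect only in zero. By the orthogonality of distinct $p$th roots of unity,
\[
W^*VV^*W=\sum_{i=1}^p(I-W^*\Pi_iW)=p\Bigl(I-\sum_{j=0}^3E_j^2\Bigr).
\]
If $F_\pm$ and $w$ are replaced by zero, the right side becomes $qvv^*$, with $q=\frac{p}{s_1}\bigl(2-\frac{3|v|^2}{2s_1}\bigr)$. This lies in the stated range. The replacement changes the $E_j$ by a total of at most $p\theta+|w|^2$ in norm. Since $\|X^2-X'^2\|\le2\|X-X'\|$ for contractions, the bound on $Q'$ follows.
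\end{proof}

In \eqref{eq:reduced}, a sweep damps the direction $v$ by about $p|v|^2$, while a Jacobi step changes it by about $p^3|v|^2$. The rotation $U$ lets us move the error away from $v$ between restarts, which avoids much of even this damping. In the next two proofs, $p$ is the largest even integer less than $m$.

\subsection{Fixed restart lengths}

If the restart length is known, we can arrange for the error to return to $v$ exactly at the next restart.

\begin{theorem}\label{thm:fixed}
There are absolute constants $c>0$ and $m_0$ with the following property. For every $m\ge m_0$, there is a real SPD matrix with at most $m$ colors and $D=I$ such that $G^kJ$ has spectral radius greater than 2 for every $1\le k\le cm^3$. The same holds for the cycle whose sweeps use any sufficiently accurate stored copy of this matrix.
\end{theorem}

\begin{proof}
It suffices to construct a matrix for each $k$, since a direct sum can reuse the colors. Let $n=pk$. In Lemma~\ref{lem:realize}, take $w=0$ and
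\[
|v|^2=78/p^3,\qquad\theta=32\pi|v|^2,\qquad d=\lceil16n|v|^2\rceil,\qquad U=\operatorname{diag}(e^{2\pi\mathrm ij/n})_{j=0}^{d-1},
\]
with all entries of $v$ equal. For large $p$, the hypotheses hold, $d\le n$, and $\|Q'\|\le\frac13$. Assume $k\le1/(48\theta)$, which is a constant times $p^3$. Then $1-\omega^n\le4\theta k\le\frac1{12}$.

Next, we show that $Z^n$ is close to $I$. Since $U^n=I$,
\[
Z^n-\omega^nI=-\sum_{t<n}Z^{n-1-t}vv^*(\omega U)^t.
\]
Parseval's identity gives $\sum_{t<n}|v^*U^tx|^2=n|v|^2|x|^2/d\le|x|^2/16$ for every $x$. By \eqref{eq:average} and convexity,
\[
|Z^*z|^2\le|z|^2-2(1-|v|^2)|v^*z|^2\le|z|^2-|v^*z|^2,
\]
so $\sum_t|z^*Z^tv|^2\le|z|^2$ for every $z$. By the Cauchy--Schwarz inequality, $\|Z^n-\omega^nI\|\le\frac14$. Hence, $\|Z^n-I\|\le\frac13$.

Finally, the Hermitian matrix $J_0=I-qvv^*$ has one eigenvalue $-\lambda$ with $\lambda\ge5$, and any other eigenvalues equal 1. We have $\|T_k-J_0\|\le\lambda/3+1/3\le2\lambda/5$. By the Bauer--Fike theorem, every matrix on the segment from $J_0$ to $T_k$ has its spectrum in the discs of radius $2\lambda/5$ about $-\lambda$ and 1. These discs are disjoint, so by continuity $T_k$ has an eigenvalue in the first. Its modulus is at least 3, and Lemma~\ref{lem:transfer} completes the proof.
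\end{proof}

\subsection{Arbitrary restart strategies}

The return in the previous example occupies a fraction of order $1/m$ of the cycle, so a random restart usually misses it. To defeat every strategy, we spread the return over the whole cycle. This reduces its amplitude by a factor of order $\sqrt m$.

\begin{theorem}\label{thm:any}
There are absolute constants $c>0$ and $m_0$ with the following property. For every $m\ge m_0$, there is a real SPD matrix with at most $m$ colors and $D=I$, and an initial error $e_0$, such that $\nA{e_n}$ grows exponentially in $n$ for every sequence of restart lengths with $1\le k_i\le cm^{5/2}$. The same holds when the sweeps use any sufficiently accurate stored copy of this matrix.
\end{theorem}

The system is fixed before the lengths are chosen. So, the theorem covers randomized strategies, adaptive strategies, and strategies that know the solution.

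\begin{proof}
Throughout, $c$ and $C$ denote positive absolute constants that may change between uses. We use real parameters $N\le p/8$ and $\ell\ge p$, with $N$ sufficiently large. They are chosen in Step~3.

\emph{Step 1: a band-limited response that is never small.} Let $\alpha(x)=(1+|x|)^{-2}$ and
\[
\varphi(x)=\int_{-1}^1\hat\varphi(\xi)e^{\mathrm i\xi x}\,d\xi=\frac{6(x-\sin x)}{x^3},\qquad\hat\varphi(\xi)=\tfrac32(1-|\xi|)^2.
\]
Then $c\alpha\le\varphi\le C\alpha$. Also let $\chi(x)=\bigl(\sin(x/8)/(x/8)\bigr)^4$. With the same Fourier convention, $\hat\chi$ is continuous and supported in $[-\frac12,\frac12]$. Define
\[
\psi(x)=\nu\int_0^{2N}\chi(x-u)e^{\mathrm i\beta u^2}\,du,\qquad\beta=\beta_0/N,\qquad\nu=\nu_0\sqrt\beta,
\]
where $\beta_0,\nu_0\le1$ are small absolute constants. Completing the square and using the boundedness of the Fresnel integrals gives
\[
|\hat\psi(\xi)|=\nu\,|\hat\chi(\xi)|\,\Bigl|\int_0^{2N}e^{\mathrm i(\beta u^2-\xi u)}\,du\Bigr|\le C\nu_0.
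\]
Since $\hat\varphi\ge\frac38$ on $[-\frac12,\frac12]$, we can fix $\nu_0$ so that $|\hat\psi|\le\hat\varphi$. Thus, the first matrix below is positive semidefinite:
\[
F(\xi)=\begin{pmatrix}\hat\varphi(\xi)&\overline{\hat\psi(\xi)}\\ \hat\psi(\xi)&\hat\varphi(\xi)\end{pmatrix},\qquad
\Gamma(x)=\int_{-1}^1F(\xi)e^{\mathrm i\xi x}\,d\xi=\begin{pmatrix}\varphi(x)&\overline{\psi(-x)}\\ \psi(x)&\varphi(x)\end{pmatrix}.
\]
The decay of $\chi$ gives, for $x\ge0$,
\begin{equation}\label{eq:psi}
|\psi(x)|\le C\nu,\qquad|\psi(-x)|+|\psi(2N+x)|\le C\nu\,\alpha(x).
\end{equation}
Let $H(x)=\alpha(x)+\nu$ and $\mathbf 1=(1,1)^T$. Then $\|\Gamma(x)\|\le CH(x)$ for $x\ge0$, and we claim that
\begin{equation}\label{eq:flat}
|\mathbf 1^T\Gamma(x)\mathbf 1|\ge cH(x)\qquad(0\le x\le N).
\end{equation}
For such $x$, we have $\psi(x)=\nu e^{\mathrm i\beta x^2}(I_x+I_x')$, where
\[
I_x=\int_0^{2N}\chi(x-u)\,du\ge\int_0^1\chi(u)\,du\ge\tfrac12,\qquad|I_x'|\le3\beta_0\int_{\mathbb R}|u|\chi(u)\,du.
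\]
Fix $\beta_0$ so that $|I_x'|\le\frac1{100}$. If $\beta x^2\le1$, then $\operatorname{Re}\psi(x)\ge\nu/4$. So, $\operatorname{Re}\mathbf 1^T\Gamma(x)\mathbf 1\ge2\varphi(x)+\nu/4-C\nu\alpha(x)$. If $\beta x^2>1$, then $\alpha(x)\le\beta$ and $|\mathbf 1^T\Gamma(x)\mathbf 1|\ge0.49\nu-C\beta$. Both $\nu$ and $\beta/\nu$ tend to zero as $N$ grows, so \eqref{eq:flat} follows.

\emph{Step 2: including the damping.} On $L^2([-1,1];\C^2)$, let $U$ be multiplication by $e^{\mathrm i\xi/\ell}$. Let $X$ map $z\in\C^2$ to the function $F(\xi)^{1/2}z$, so that $X^*U^tX=\Gamma(t/\ell)$. Take $\theta=1/\ell$, $\omega=1-4/(p\ell)$, and
\[
v=\sqrt{\frac{\varepsilon}{2\ell}}\,X\begin{pmatrix}1\\1\end{pmatrix},\qquad
w=\sqrt{\frac{\varepsilon}{2\ell}}\,X\begin{pmatrix}1\\-1\end{pmatrix},
\]
where $\varepsilon$ is a small absolute constant. Then $|v|^2,|w|^2\le C/\ell$, and
\[
Z=\omega U-vv^*-ww^*=\omega U-(\varepsilon/\ell)XX^*.
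\]
The $2\times2$ matrices $\Gamma_t=\omega^t\Gamma(t/\ell)$ and $\Theta_t=X^*Z^tX$ satisfy
\begin{equation}\label{eq:volterra}
\Theta_t=\Gamma_t-\frac\varepsilon\ell\sum_{s<t}\Gamma_{t-1-s}\Theta_s.
\end{equation}

Let $S=\operatorname{diag}(1,\nu)$. By \eqref{eq:psi} and $\nu^2N\le1$, we have $\ell^{-1}\sum_t\|S\Gamma_tS^{-1}\|\le C$. For small $\varepsilon$, conjugating \eqref{eq:volterra} by $S$ and bounding partial sums gives $\ell^{-1}\sum_t\|S\Theta_tS^{-1}\|\le C$. Since $\nu\le1$, the norms of the first rows of the $\Theta_t$ sum to at most $C\ell$.

In \eqref{eq:volterra}, the lower left entry of $\Gamma_{t-1-s}$ has modulus at most $C\nu$ and multiplies only the first row of $\Theta_s$. The other entries are bounded by $C\alpha((t-1-s)/\ell)$. Hence,
\[
\|\Theta_t-\Gamma_t\|\le C\varepsilon\nu+\frac{C\varepsilon}{\ell}\sum_{s<t}\alpha\Bigl(\frac{t-1-s}{\ell}\Bigr)\|\Theta_s\|.
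\]
Splitting the sum at its midpoint shows that $\ell^{-1}\sum_{s<t}\alpha((t-1-s)/\ell)H(s/\ell)\le CH(t/\ell)$. So, for small $\varepsilon$, induction on $t$ gives $\|\Theta_t\|\le CH(t/\ell)$ and $\|\Theta_t-\Gamma_t\|\le C\varepsilon H(t/\ell)$. For $t\le N\ell$, we also have $\omega^t\ge1-4N/p\ge\frac12$. Since $v^*Z^tv=\frac{\varepsilon}{2\ell}\mathbf 1^T\Theta_t\mathbf 1$, fixing $\varepsilon$ small enough and using \eqref{eq:flat} gives
\begin{equation}\label{eq:response}
|v^*Z^tv|\le\frac{C_1}{\ell}H(t/\ell)\quad(t\ge0),\qquad
|v^*Z^tv|\ge\kappa\frac{C_1}{\ell}H(t/\ell)\quad(0\le t\le N\ell),
\end{equation}
with absolute constants $C_1$ and $\kappa\in(0,1]$.

To obtain finite matrices, replace integration over $[-1,1]$ by a Riemann sum. As the mesh is refined, each $X^*U^tX$ converges, and so does each $\Theta_t$ by \eqref{eq:volterra}. By \eqref{eq:average}, $\|Z\|$ is bounded away from 1 uniformly over fine meshes. Since $H\ge\nu$, the upper bound in \eqref{eq:response} is then automatic for all $t$ beyond a threshold that does not depend on the mesh. Thus, a fine enough mesh satisfies \eqref{eq:response} after doubling $C_1$ and dividing $\kappa$ by 4.

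\emph{Step 3: choosing the parameters.} Let $\ell=c_1p^3\nu$, where $c_1=C_1\kappa^2/416$, and let $N=c_2p$ for a small absolute constant $c_2\le\frac18$. Then $\ell=\Theta(p^{5/2})$, so Lemma~\ref{lem:realize} applies for large $p$. Define
\[
\eta_t=\frac{qC_1}{\ell}H(t/\ell).
\]
This sequence decreases to a limit $\eta_\infty\ge C_1/(13c_1)=32/\kappa^2$, and $\eta_0/\eta_\infty\le2/\nu$. By \eqref{eq:reduced}, $\|Q'\|\le Cp^2/\ell$. Therefore,
\begin{equation}\label{eq:small}
\|Q'\|\frac{\eta_0}{\eta_\infty}\le\frac{C}{p\nu^2}\le\frac{CN}{p}\le1,
\end{equation}
where the last inequality fixes $c_2$.

\emph{Step 4: an expanding cone.} Let $y(e)=qv^*e$, and define the norm
\[
\mathcal N(e)=\max\Bigl\{\frac{|e|}{|v|},\ \sup_{t\ge0}\frac{|y(Z^te)|}{\eta_t}\Bigr\}.
\]
By \eqref{eq:response}, $\mathcal N(v)\le1$ and $q|v|^2\le\eta_0$. The latter bound and \eqref{eq:small} give $\mathcal N(Q'e)\le\mathcal N(e)$. Since $\eta_t$ decreases and $\|Z\|\le1$, we also have $\mathcal N(Ze)\le\mathcal N(e)$.

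Suppose that $\mathcal N(e)\le\frac\kappa4|y(e)|$ and $t=pk\le N\ell$. By \eqref{eq:reduced},
\[
T_ke=Z^t(e-Q'e)-y(e)Z^tv.
\]
Hence,
\begin{align*}
|y(T_ke)|&\ge\eta_t\bigl(\kappa|y(e)|-2\mathcal N(e)\bigr)\ge\frac{16}{\kappa}|y(e)|,\\
\mathcal N(T_ke)&\le2\mathcal N(e)+|y(e)|\le2|y(e)|\le\frac\kappa8|y(T_ke)|.
\end{align*}
This is \eqref{eq:cone} with $\nn{\cdot}=(4/\kappa)\mathcal N(\cdot)$ and $g=2$. The vector $v$ lies in the cone because $|y(v)|\ge\kappa\eta_0\ge32/\kappa$. So, Lemma~\ref{lem:transfer} applies with $K=\lfloor N\ell/p\rfloor=\Theta(p^{5/2})$.
\end{proof}

\subsection{Symmetric sweeps}

Both constructions rely on the ability of a forward sweep to rotate the error. A symmetric sweep, which is a forward sweep followed by a backward one, cannot do so. In this case, we can also determine the leading constant.

\begin{theorem}\label{thm:sym}
Replace $G$ in \eqref{eq:cycle} by the symmetric sweep $G_s=G_*G$. Let $c_*=0.2784\ldots$ solve $c_*e^{c_*+1}=1$, and let $K_m=4c_*m^2/\pi^2$. For every $\varepsilon\in(0,1)$ and all sufficiently large $m$, the following hold.
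\begin{enumerate}
\item[(i)] If every $k_i\ge(1+\varepsilon)K_m$, the iteration converges for every SPD matrix with at most $m$ colors.
\item[(ii)] There is an $m\times m$ SPD matrix and an initial error for which the iteration diverges whenever every $k_i$ satisfies $1\le k_i\le(1-\varepsilon)K_m$.
\end{enumerate}
\end{theorem}

\begin{proof}
The norm of $I+L$ is at most that of the $m\times m$ lower triangular matrix of ones, which is
\[
\mu_0=\frac{1}{2\sin(\pi/(4m+2))}=(2/\pi+o(1))m.
\]
Both $J$ and $G_s$ are self-adjoint in the energy inner product, with $0\preceq G_s\prec I$. The bound $|Ae|^2\le\mu_0^2\Delta_1(e)$ gives $0\preceq I-J\preceq\mu_0^2(I-G_s)$. Let $a=(1+\varepsilon)K_m$ and $c=a/\mu_0^2$, so that $c>c_*$ for large $m$. Then
\[
G_s^a\bigl(I-\mu_0^2(I-G_s)\bigr)\preceq G_s^{a/2}JG_s^{a/2}\preceq G_s^a\prec I.
\]
Write an eigenvalue of $G_s$ as $1-s/\mu_0^2$. The corresponding eigenvalue on the left is at least
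\[
-\max_{s\ge1}\,(s-1)e^{-cs}=-e^{-c-1}/c>-1.
\]
Thus, $\nA{G_s^{a/2}JG_s^{a/2}}<1$. A product of cycles alternates this matrix with the contractions $G_s^{k_i-a}$, apart from bounded end factors. This proves (i).

For (ii), let $s=1+1/c_*$. Let $\Pi_i$ project $\mathbb R^2$ onto the line at angle
\[
\vartheta_i=\sqrt{2s/m}\,\sin\frac{\pi(i-1)}{2m}\qquad(1\le i\le m).
\]
A symmetric sweep begins and ends on the first line, so the reduced cycle is the scalar
\[
T_k=\Bigl(1-\sum_{i=1}^m\sin^2\vartheta_i\Bigr)\prod_{i<m}\cos^{2k}(\vartheta_{i+1}-\vartheta_i).
\]
Here $\sum_i\sin^2\vartheta_i=s+o(1)$ and $\sum_i(\vartheta_{i+1}-\vartheta_i)^2=(1+o(1))s\pi^2/(4m^2)$. Hence, uniformly for $k\le(1-\varepsilon)K_m$,
\[
|T_k|\ge(s-1)e^{-(1-\varepsilon)c_*s}-o(1)=e^{\varepsilon c_*s}-o(1).
\]
For large $m$, this is at least some $g>1$. Lemma~\ref{lem:transfer} then applies with $y(e)=e$ and $\nn{e}=|e|/g$.
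\end{proof}

\section{Conclusions}

The equivalence between restarted and unrestarted Gauss-Seidel does not extend to the Jacobi initial guess. On SPD systems with $m$ colors, a convergence guarantee takes $\Theta(m^3)$ forward sweeps per restart with a fixed length and $\Theta(m^{5/2})$ with the best strategy. Independent random lengths attain the best order, so monitoring the iteration cannot improve the worst case by more than a constant factor. Since the lower bounds hold in exact arithmetic, a sharper rounding error analysis cannot remove them.

These are worst-case results. The constants in Theorems~\ref{thm:fixed} and~\ref{thm:any} are small, and the matrices are ill conditioned and do not come from a discretization. They do not conflict with the successful tests in~\cite{lindquist}. Furthermore, the restriction can be avoided by changing the initial guess. If the inner solve begins from $\tau D^{-1}r_i$ with $0\le\tau\le2/m$, then $\nA{I-\tau D^{-1}A}\le1$, and every schedule converges in exact arithmetic. The choice $\tau=1$ is therefore always safe with two colors.

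Two questions remain open. The first is the threshold for forward sweeps when each color is a single unknown, since our sharp examples use large colors. The second is how the thresholds change for a prescribed storage precision, which also limits the restart length from above.

\end{document}
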